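# Differentially Private Expectation Propagation: The Cavity Certifies the Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) is hard to privatize because a change in one datapoint spreads to all of its approximating factors. For this reason Vinaroz and Park privatized a surrogate, stochastic EP. We treat EP itself. In every log-concave generalized linear model with a Gaussian prior, we prove that deleting a datapoint with a small factor moves the EP fixed point by at most $O(\log N)$ times the size of that factor, measured in the Fisher metric. The constant is absolute, and the logarithm is necessary. This yields *DP-EP*, an $(\epsilon,\delta)$-differentially private algorithm that needs no bound on covariates, responses, gradients or curvature. When all factors have size at most $\gamma$, it releases the EP posterior with KL error $\tilde O(d^2\gamma^2/\epsilon^2)$, and we prove a lower bound that matches up to logarithms. In regular models of fixed dimension the error is $\tilde O(1/(N\epsilon^2))$, even for non-smooth likelihoods. For Lipschitz log-concave likelihoods of arbitrary form, we also determine the exact global sensitivity of EP.

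## 1 Introduction

EP (Minka, 2001) approximates a posterior by a Gaussian with one factor per datapoint. Each factor is fitted in the presence of all the others. The algorithm is widely used for classification and regression, where the data often concern individuals.

Vinaroz and Park (2022) set out to make EP differentially private and identified the obstacle. Replacing one datapoint alters its factor, hence every other cavity distribution, hence every other factor. It was unclear whether anything like a $1/N$ sensitivity survives this feedback. They turned to stochastic EP (Li et al., 2015), which ties the factors together, clipped its natural parameters, and added noise at every update. Their accuracy theorem concerns a single update.

We bound the feedback directly. Let $\iota_n$ be the Fisher norm of the $n$-th factor. It measures the gap between the EP posterior and its $n$-th cavity, so any run of EP provides it. Our contributions are as follows.

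- **Sensitivity of EP.** In a log-concave generalized linear model, deleting datapoint $n$ moves the fixed point by a Fisher–Rao distance between $c\,\iota_n/\log N$ and $C\iota_n\log N$, whenever $\iota_n\le c/\log N$. The constants do not depend on the dimension, prior, design or likelihood. The upper bound is attained (Theorem 3.1).
- **A private EP without bounds on the data.** DP-EP is private on every dataset (Theorem 3.3). On datasets with small factors it runs EP once, modifies nothing, and samples from the result.
- **Optimality.** Its KL error is minimax optimal over those datasets, up to a factor $O(\log^2N\log(1/\delta))$ (Theorems 4.1 and 4.2).
- **Lipschitz likelihoods.** Here the mean and covariance of EP jointly obey the same sharp sensitivity bound as the posterior mode, with no linear-model structure (Theorem 3.4). For Lipschitz generalized linear models we give a tuning-free variant that always runs EP just once (Theorem 3.5).

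Section 2 fixes definitions. Section 3 gives the algorithm and its privacy analysis, and Section 4 its accuracy. Section 5 discusses earlier work and Section 6 treats standard models. The longer proofs are in the Appendix.

## 2 Background

Throughout, $c$ and $C$ denote small and large positive absolute constants, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. We write
$$L=\log(eN),\qquad K=\lceil 4\epsilon^{-1}\log(2/\delta)\rceil .$$

### 2.1 Expectation propagation

The model has a Gaussian prior $p_0$ on $\theta\in\mathbb R^d$ with precision $\Lambda_0\succ0$, and one likelihood term $e^{-\ell_n(\theta)}$ per datapoint. Each $\ell_n:\mathbb R^d\to\mathbb R$ is convex and grows at most exponentially in $|\theta|$. The growth constants only keep integrals finite. They may depend on the datapoint, and they appear in no bound or algorithm.

The model is a *generalized linear model* (GLM) if $\ell_n(\theta)=\varphi_n(x_n^\top\theta)$ for all $n$. Probit, logistic, Poisson, linear, quantile and hinge-loss regression are examples.

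Let $\mathcal Q$ be the space of polynomials in $\theta$ of degree at most two, modulo constants. Given factors $e^{g_n}$ with $g_n\in\mathcal Q$, define
$$q\propto p_0e^{\sum_n g_n},\qquad q_{-n}\propto qe^{-g_n},\qquad \tilde p_n\propto q_{-n}e^{-\ell_n}.$$
The factors form a *fixed point* if $q=\mathcal N(m,\Sigma)$ and all cavities $q_{-n}$ are proper Gaussians, and every tilted distribution $\tilde p_n$ has mean $m$ and covariance $\Sigma$.

The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}_pf\le\mathbb E_p\nabla f^\top T^{-1}\nabla f$ whenever $T\succ0$ and $-\log p-\theta^\top T\theta/2$ is convex. It gives $\Lambda_n:=-\nabla^2g_n\succeq0$ at a fixed point. To speak of sensitivity we need the following fact, proved in Appendix A.

**Proposition 2.1.** *There is exactly one fixed point, and it depends smoothly on the prior.*

We often use *absorption*. For any set $R$ of indices, $q$ is also the fixed point for the terms outside $R$ and the prior $p_0\exp(\sum_{n\in R}g_n)$, with the same remaining factors.

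### 2.2 Fisher geometry

For Gaussian $q$, equip $\mathcal Q$ with $\langle f,g\rangle_q=\operatorname{Cov}_q(f,g)$. The *influence* of datapoint $n$ is
$$\iota_n=\|g_n\|_q .$$
A curve of Gaussians has score $\xi=\partial_t\log q_t$ and speed $\|\xi\|_{q_t}$, where
$$\|\xi\|_{q_t}^2=\dot m^\top\Sigma^{-1}\dot m+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2 .$$
The resulting path metric $\rho$ is the Fisher–Rao distance. We need two facts about it.

**(F1)** $\|f\|_{q'}\le e^{5\rho(q,q')}\|f\|_q$ for $f\in\mathcal Q$.

Indeed, Gaussian hypercontractivity gives $|\partial_t\|f\|^2|\le\|f-\mathbb Ef\|_{L^4}^2\|\xi\|\le9\|f\|^2\|\xi\|$.

**(F2)** Suppose $(q_t)_{0\le t\le1}$ has speed at most $B\|f\|_{q_t}$ for a fixed $f$, and $b=B\|f\|_{q_0}\le1/10$. Then its length $r$ satisfies $r\le2b$ and $e^{5r}\le2$.

This follows by integrating $\dot r\le be^{5r}$. In particular, $\rho(q,q')\le2\|\log(q'/q)\|_q$ when that norm is at most $1/10$.

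### 2.3 Differential privacy

Two laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and vice versa. An algorithm is $(\epsilon,\delta)$-DP if this holds for its outputs on any two datasets that differ by replacing one datapoint.

Let $Z$ have density proportional to $e^{-\epsilon|z|/2}$ on $[-K/2,K/2]$. Adding $Z$ to a statistic of sensitivity one is $(\epsilon/2,\delta/2)$-DP (Geng et al., 2020). The two densities have ratio at most $e^{\epsilon/2}$ on their common support, and the remaining mass is at most $(e^{\epsilon/2}-1)/(2e^{\epsilon K/4}-2)\le\delta/2$.

We release Gaussians by sampling from them, as Alabi et al. (2023) do.

**Lemma 2.2.** *If $\rho(q,q')\le\Delta$ and $\Delta\big(\sqrt{k\log(2/\delta)}+\log(2/\delta)\big)\le c\epsilon$, then $q^{\otimes k}$ and $q'^{\otimes k}$ are $(\epsilon/2,\delta/2)$-indistinguishable.*

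*Proof.* Modulo constants and sign, $Y=\log(q/q')$ is the integral of the score along a shortest curve. By (F1), $\|Y\|\le2\Delta$ everywhere on that curve. Hence $\mathbb E_qY\le\mathbb E_qY-\mathbb E_{q'}Y\le2\Delta^2$. By Bernstein's inequality for Gaussian quadratic forms, the privacy loss of $k$ draws exceeds $2k\Delta^2+C\Delta(\sqrt{kt}+t)$ with probability at most $e^{-t}$. Take $t=\log(2/\delta)$. ∎

## 3 Our algorithm: DP-EP

### 3.1 Outline of DP-EP

Consider a GLM and a dimensionless threshold $\gamma$ with
$$1/N\le\gamma\le c/(KL)^2 .\tag{1}$$
Set $k=\lfloor c\epsilon^2/(L^2\gamma^2\log(2/\delta))\rfloor$, and assume $k\ge2d+4$.

**Certified sets.** For $S\subseteq[N]$, let $q_S$ be the fixed point that uses only the terms in $S$, and put $q_{\mathcal D}=q_{[N]}$. Call $S$ *certified* if $|S^c|<K$ and every influence at $q_S$ is at most $(1+|S^c|/K)\gamma$.

**Omitted points.** For a Gaussian $r$, let $U_j(r)\in\mathcal Q$ be the usual EP update of term $j$ with cavity $r$. Thus $re^{U_j(r)}$, once normalized, has the mean and covariance of $re^{-\ell_j}$. The update is concave by Brascamp–Lieb. Define
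$$\bar U_j(r)=\chi\big(\|U_j(r)\|_r/\gamma\big)\,U_j(r),\qquad\chi(t)=\min\{1,(5-t)_+\}.$$
Then $\|\bar U_j(r)\|_r\le5\gamma$.

> **Algorithm 1: DP-EP**
> 1. Find a largest certified set $S$, breaking ties in a fixed order. Put $\mathrm{score}=|S^c|$, or $\mathrm{score}=K$ if there is none.
> 2. If $\mathrm{score}+Z\ge K/2$, return *fail*.
> 3. Let $q^+$ be the fixed point for the terms in $S$ and the prior $p_0\exp\big(\sum_{j\notin S}\bar U_j(q_S)\big)$.
> 4. Draw $k$ independent points from $q^+$.
> 5. Return the Gaussian $\hat q$ with their sample mean and unbiased sample covariance.

If every influence at $q_{\mathcal D}$ is at most $\gamma$, then $S=[N]$, the test passes almost surely, and $q^+=q_{\mathcal D}$. Step 3 matters only for other datasets, where it makes the output insensitive to the choice of $S$.

### 3.2 Privacy analysis

The following theorem is the main result.

**Theorem 3.1 (Sensitivity of EP).** *There is an absolute constant $\kappa\ge1$ such that the following holds for every GLM with at most $N$ terms and fixed point $q$.*

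*(a) Let $q'$ be the fixed point for another Gaussian prior $p_0'$, and put $b=\|\log(p_0'/p_0)\|_q$. If $b\le1/(10\kappa L)$, then*
$$\frac{b}{8\kappa L}\le\rho(q,q')\le2\kappa Lb.$$

*(b) The same bounds hold if $q'$ is obtained by deleting a set $R$ of datapoints and $b=\|\sum_{n\in R}g_n\|_q$. For a single deletion, $b=\iota_n$.*

*(c) For all large $N$ there are one-dimensional models with $N+1$ terms, all 1-Lipschitz, in which deleting a term of arbitrarily small influence $\iota$ moves $q$ by at least $cL\iota$.*

Appendix B contains the proof. In outline, the fixed point responds to the prior through the inverse of an operator $H$, which is the identity plus one $2\times2$ block per datapoint. The negative parts of these blocks could almost cancel the identity. An exact identity for two independent draws from a tilted distribution shows that a fraction $1/\log N$ always survives.

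We also need the individual factors to be stable. This is proved in Appendix C.

**Lemma 3.2.** *Consider a GLM and let $1/N\le\gamma\le c/L^2$.*

*(a) If $\rho(r,r')\le1$, then $\|\bar U_j(r)-\bar U_j(r')\|_r\le CL\gamma\,\rho(r,r')$.*

*(b) Suppose all influences are at most $2\gamma$, and the prior is changed as in Theorem 3.1(a) with $b\le c/L^2$. Then each influence changes by at most $CL^2\gamma(b+\gamma)$. At the new fixed point $q'$ we have $g_j'=\bar U_j(q'_{-j})$ and $\rho(q',q'_{-j})\le6\gamma$ for all $j$.*

**Theorem 3.3.** *Under (1), DP-EP is $(\epsilon,\delta)$-DP on all GLM datasets.*

*Proof.* Let $\mathcal D$ and $\mathcal D'$ differ at index $n$.

*The score has sensitivity one.* By symmetry it suffices to show $\mathrm{score}(\mathcal D')\le\mathrm{score}(\mathcal D)+1$. This is trivial if $\mathrm{score}(\mathcal D)\ge K-1$. Otherwise let $S$ be the set chosen for $\mathcal D$. If $n\notin S$, then $S$ is certified for $\mathcal D'$. If $n\in S$, absorb $g_n$ into the prior and then remove it. By Lemma 3.2(b) with $b\le2\gamma$, each influence grows by at most $CL^2\gamma^2\le\gamma/K$. So $S\setminus\{n\}$ is certified for $\mathcal D'$.

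Step 2 is therefore $(\epsilon/2,\delta/2)$-DP. If one score equals $K$, that run always fails and the other passes with probability at most $\delta/2$, so we are done. Assume now that both scores are below $K$.

*The Gaussian $q^+$ has sensitivity $CL\gamma$.* Let $S,S'$ be the chosen sets and $T=(S\cap S')\setminus\{n\}$. The fixed point $q_T$ is common to both datasets. Since $|S\setminus T|\le K$, Theorem 3.1(b) gives $\rho(q_S,q_T)\le CLK\gamma$. Step 3 changes the prior by at most $5K\gamma$, so also $\rho(q^+,q_S)\le CLK\gamma$.

By Lemma 3.2(b), the factor of $q^+$ at any $j\in S$ is $\bar U_j(q^+_{-j})$. Absorb these factors for $j\in S\setminus T$. Then $q^+$ is the fixed point for the terms in $T$ and the prior
$$p_0\exp\Big(\sum_{j\notin T}\bar U_j(r_j)\Big),$$
where each $r_j$ is $q_S$ or $q^+_{-j}$. In particular, $\rho(r_j,q_T)\le CLK\gamma$. The Gaussian $q'^+$ computed from $\mathcal D'$ has a representation of the same kind, with the same $T$.

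Compare the two log-priors in $\|\cdot\|_{q^+}$, using (F1) to change norms. Index $n$ contributes at most $C\gamma$. At most $2K$ other indices lie outside $T$, and each contributes at most $CL\gamma\cdot LK\gamma$ by Lemma 3.2(a). By (1) the total is at most $C\gamma$. Theorem 3.1(a) gives $\rho(q^+,q'^+)\le CL\gamma$.

By Lemma 2.2, the two outputs of Step 4 are $(\epsilon/2,\delta/2)$-indistinguishable. Composition and post-processing finish the proof. ∎

### 3.3 Remarks on the algorithm

**What if the likelihood is Lipschitz?** Then no test is needed, and the terms need not have GLM form.

**Theorem 3.4 (Exact global sensitivity).** *Let $\Lambda_0=\beta I$. Replace one convex term $\ell_n$ by a convex term $\ell_n'$ such that $\ell_n'-\ell_n$ is $G$-Lipschitz. Then*
$$|m-m'|^2+2\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le G^2/\beta^2 .$$
*Equality is attained when all terms are linear.*

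The proof is in Appendix A. The constant $G/\beta$ is the one for the posterior mode (Chaudhuri et al., 2011). Thus a single Gaussian mechanism, applied to $(m,\sqrt2\,\Sigma^{1/2})$, privatizes EP. A term may also be the joint likelihood of all records held by one client, so the theorem covers federated EP.

**Running time.** We count exact computations of fixed points. Algorithm 1 needs one when $[N]$ is certified, but up to $N^{O(K)}$ on adversarial data. For Lipschitz GLMs, both the search and the parameter $\gamma$ can be removed.

**Theorem 3.5.** *Consider GLMs whose terms $\ell_n$ are all $G$-Lipschitz. There is an $(\epsilon,\delta)$-DP algorithm that computes only $q_{\mathcal D}=\mathcal N(m,\Sigma)$ and has the following guarantee. If $G\|\Sigma\|_{\rm op}^{1/2}\le c/(LK\sqrt d)$, then it does not fail, and*
$$\mathbb E\,\mathrm{KL}(q_{\mathcal D}\|\hat q)\le C\,d^2G^2\|\Sigma\|_{\rm op}\,\frac{L^2\log(2/\delta)}{\epsilon^2}.$$

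Here EP's own error bars determine how many samples may be published. Appendix D gives the algorithm and the proof.

## 4 Quantitative analysis: the cost of privacy

Let $\mathfrak D_\gamma$ be the set of GLM datasets of size $N$ whose influences are all at most $\gamma$. By Theorem 3.1 these are, up to logarithms, the datasets on which EP is $\gamma$-stable under deletion.

**Theorem 4.1 (Upper bound).** *Assume (1) and $k\ge2d+4$. On every $\mathcal D\in\mathfrak D_\gamma$, DP-EP does not fail, and*
$$\mathbb E\,\mathrm{KL}(q_{\mathcal D}\|\hat q)\le\frac{d(d+2)}k\le C\,\frac{d^2\gamma^2}{\epsilon^2}\,L^2\log(2/\delta).$$

*Proof.* Here $q^+=q_{\mathcal D}$, and by affine invariance we may take it to be $\mathcal N(0,I)$. Write $\hat q=\mathcal N(\hat m,\hat\Sigma)$. Then $\hat m$ and $\hat\Sigma$ are independent, $\mathbb E\hat\Sigma^{-1}=\frac{k-1}{k-d-2}I$, and $\mathbb E\log\det\hat\Sigma\le0$. Hence
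$$2\,\mathbb E\,\mathrm{KL}\le\frac{d(d+1)}{k-d-2}+\frac dk\cdot\frac{k-1}{k-d-2}\le\frac{2d(d+2)}k.\qquad∎$$

**Theorem 4.2 (Lower bound).** *Let $p_0=\mathcal N(0,I)$, $d\ge2$, $N\ge d^2/\epsilon$, $\gamma\le\epsilon/d$ and $\delta\le\epsilon/10$. For every $(\epsilon,\delta)$-DP algorithm that outputs a distribution $Q$, Gaussian or not,*
$$\sup_{\mathcal D\in\mathfrak D_\gamma}\mathbb E\,\mathrm{KL}(q_{\mathcal D}\|Q)\ge c\,d^2\gamma^2/\epsilon^2 .$$

The proof, in Appendix E, hides one bit in each off-diagonal entry of the posterior precision. EP is exact on these datasets, so the bound also applies to releasing the true posterior.

## 5 Related work

**Private approximate inference.** The closest work is Vinaroz and Park (2022). Private variational methods (Jälkö et al., 2017; Heikkilä et al., 2022) likewise clip and perturb their updates. Another line studies the privacy of draws from the exact posterior (Wang et al., 2015; Gopi et al., 2022; Zhou and Liu, 2026). We know of no published sensitivity bound for the EP fixed point.

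**Theory of EP.** Opper and Winther (2000) used linear response to argue that cavities approximate leave-one-out posteriors, and Vehtari et al. (2016) study this in practice. Our operator $H$ is a linear-response operator, and Theorem 3.1 bounds it uniformly. Dehaene and Barthelmé (2018) analyze EP for large $N$, assuming bounded higher derivatives of the log-likelihood.

Lemma A.1 refines the variance inequality behind the (B)-theorem of Cordero-Erausquelin et al. (2004). Passing to the sum and difference of two independent copies is a classical device (e.g. Lieb, 1990).

**Certified stability.** Algorithm 1 follows propose-test-release (Dwork and Lei, 2009). The idea of graded outlier thresholds comes from Brown et al. (2023, 2024). The latter paper treats least squares, where deletion has a closed form, and runs in polynomial time. Redberg et al. (2023) and Asi et al. (2025) privately certify the curvature of smooth GLM losses with bounded covariates, in order to release point estimates. Theorem 3.1 supplies a certificate that requires no smoothness and also covers the posterior covariance.

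## 6 Examples: the size of the influences

Let $V=-\log p_0+\sum_n\ell_n$ and $\mathcal L=\{V\le\min V+2d\}$. Appendix F proves the following.

**Proposition 6.1.** *In any GLM,*
$$m\in\mathcal L,\qquad\|\Sigma\|_{\rm op}^{1/2}\le2\operatorname{diam}\mathcal L,\qquad\iota_n^2\le x_n^\top\Sigma x_n\;\mathbb E_{\tilde p_n}\varphi_n'(x_n^\top\theta)^2 .$$

Now fix $d$ and take i.i.d. data with bounded covariates and $|\varphi_n'(t)|\le B_ne^{|t|}$, where $\mathbb EB_n^2<\infty$. Assume the expected loss has a minimizer $\theta^*$ at which it has a positive definite Hessian.

Then $h\mapsto V(\theta^*+h/\sqrt N)-V(\theta^*)$ is within $o_P(1)$, uniformly on bounded sets, of a quadratic with that Hessian and an $O_P(1)$ linear coefficient (Niemiro, 1992; Hjort and Pollard, 1993). By convexity, $\mathcal L$ lies within $O_P(N^{-1/2})$ of $\theta^*$. Each $\tilde p_n$ has mean $m$ and is strongly log-concave with precision at least $\Lambda_0$, hence subgaussian. Proposition 6.1 gives
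$$\|\Sigma\|_{\rm op}=O_P(1/N),\qquad\max_n\iota_n=O_P\big(N^{-1/2}\max_nB_n\big).$$

For probit, logistic, hinge and quantile losses, $B_n$ is bounded. Deleting any datapoint then moves the EP mean by $O_P(\log N/N)$. Up to the logarithm, this is the $1/N$ scaling that Vinaroz and Park asked about. For Poisson responses, $\max_nB_n=O_P(\log N)$.

In all these cases take $\gamma=L^2/\sqrt N$, with $\epsilon$ fixed and $\delta$ polynomially small in $N$. With probability tending to one, the dataset lies in $\mathfrak D_\gamma$, and DP-EP has expected KL error $\tilde O(1/(N\epsilon^2))$ on it.

## 7 Conclusions and future work

In log-concave GLMs, the coupling between EP's factors costs at most a logarithm in sensitivity. EP can therefore be privatized directly, at nearly the optimal rate.

The results have limits. They concern exact fixed points, and we do not prove that any message-passing schedule converges. The error is measured against the EP posterior and is optimal in the minimax sense, so particular smooth models may allow better dependence on $d$. We have not optimized constants or run experiments, and non-convex models such as neural networks are not covered. Two natural next steps are a polynomial-time version of Algorithm 1 and an analogue of Theorem 3.1 for multivariate terms.

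## References

- Alabi, Kothari, Tankala, Venkat, Zhang (2023). Privately estimating a Gaussian: efficient, robust and optimal. arXiv:2212.08018.
- Asi, Duchi, Talwar (2025). On privately estimating a single parameter. arXiv:2503.17252.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Brown, Hopkins, Smith (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*.
- Brown, Hayase, Hopkins, Kong, Liu, Oh, Perdomo, Smith (2024). Insufficient statistics perturbation. arXiv:2404.15409.
- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. *JMLR* 12.
- Cordero-Erausquelin, Fradelizi, Maurey (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.
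- Dehaene, Barthelmé (2018). Expectation propagation in the large-data limit. arXiv:1503.08060.
- Devroye, Mehrabian, Reddad (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- Dwork, Lei (2009). Differential privacy and robust statistics. *STOC*.
- Geng, Ding, Guo, Kumar (2020). Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*.
- Gopi, Lee, Liu (2022). Private convex optimization via exponential mechanism. *COLT*.
- Heikkilä, Ashman, Swaroop, Turner, Honkela (2022). Differentially private partitioned variational inference. arXiv:2209.11595.
- Hjort, Pollard (1993). Asymptotics for minimisers of convex processes. Technical report.
- Jälkö, Dikmen, Honkela (2017). Differentially private variational inference for non-conjugate models. arXiv:1610.08749.
- Li, Hernández-Lobato, Turner (2015). Stochastic expectation propagation. arXiv:1506.04132.
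- Lieb (1990). Gaussian kernels have only Gaussian maximizers. *Invent. Math.* 102.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Minka (2001). Expectation propagation for approximate Bayesian inference. *UAI*.
- Niemiro (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* 20.
- Opper, Winther (2000). Gaussian processes for classification: mean-field algorithms. *Neural Computation* 12.
- Redberg, Zhu, Wang (2023). Generalized PTR. arXiv:2301.00301.
- Vehtari, Mononen, Tolvanen, Sivula, Winther (2016). Bayesian leave-one-out cross-validation approximations for Gaussian latent variable models. arXiv:1412.7461.
- Vinaroz, Park (2022). Differentially private stochastic expectation propagation. *TMLR*; arXiv:2111.13219.
- Wang, Fienberg, Smola (2015). Privacy for free. arXiv:1502.07645.
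- Zhou, Liu (2026). On inherent privacy of posterior sampling: a unified Rényi-divergence framework. arXiv:2610.19573.

# Appendix

## A Proofs of Proposition 2.1 and Theorem 3.4

### A.1 Identities at a fixed point

Integrate by parts under $\tilde p_n$, and use that it shares two moments with $q$. This gives
$$\mathbb E_{\tilde p_n}\nabla\ell_n=-\nabla g_n(m),\qquad\mathbb E_{\tilde p_n}\big[\nabla\ell_n\,(\theta-m)^\top\big]=\Lambda_n\Sigma.\tag{2}$$
These also hold for $n=0$ if we set $\ell_0=-g_0=-\log p_0$ and $\tilde p_0=q$. Summed over $n\ge0$, the right sides are $0$ and $I$.

By convexity, $\ell_n(w)\ge\mathbb E_{\tilde p_n}[\ell_n(\theta)+\nabla\ell_n(\theta)^\top(w-\theta)]$ for every $w$. Summing over $n$ and using Jensen's inequality, with $V=\sum_{n\ge0}\ell_n$, we get
$$V(m)\le\sum_{n\ge0}\mathbb E_{\tilde p_n}\ell_n\le\min V+d.\tag{3}$$

Next we linearize the fixed-point equations. Let $a$, $\xi$ and $\xi_n$ be the variations of $\log p_0$, $\log q$ and $\log q_{-n}$ in $\mathcal Q$. Let $\dot\ell_n$ be the variation of $\ell_n$, and put $h_n=\xi_n-\dot\ell_n$. Then
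$$\sum_{n=1}^N\xi_n=(N-1)\xi+a,\qquad\operatorname{Cov}_{\tilde p_n}(h_n,f)=\langle\xi,f\rangle_q\quad(f\in\mathcal Q).\tag{4}$$
For $a=0$, take $f=\xi_n$ and sum over $n$:
$$\sum_n\operatorname{Var}_{\tilde p_n}h_n-(N-1)\|\xi\|_q^2=-\sum_n\operatorname{Cov}_{\tilde p_n}(h_n,\dot\ell_n).\tag{5}$$

### A.2 A variance inequality

Let $p$ have mean $m$ and covariance $\Sigma$, and let $h\in L^2(p)$. Put $\dot m=\operatorname{Cov}(h,\theta)$ and $\dot\Sigma=\operatorname{Cov}(h,(\theta-m)(\theta-m)^\top)$. For $A\succeq0$ define
$$Q_A=\dot m^\top A\dot m+\tfrac12\operatorname{tr}(A\dot\Sigma\Sigma^{-1}\dot\Sigma).$$

**Lemma A.1.** *Suppose $-\log p-\theta^\top(A+B)\theta/2$ is convex, with $A,B\succeq0$ and $A+B\succ0$. Then $\operatorname{Var}h\ge Q_{A+B}$. If $B\succ0$ and $u$ is Lipschitz with $\nabla u^\top B^{-1}\nabla u\le M$, then*
$$\operatorname{Var}h\ge Q_A+2\operatorname{Cov}(h,u)-M .$$

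*Proof.* Take $m=0$. Let $\theta,\theta'$ be independent draws, and put $s=\theta+\theta'$ and $v=\theta-\theta'$. Define
$$w=\dot m+\tfrac12\dot\Sigma\Sigma^{-1}s,\qquad F=v^\top Aw+u(\theta)-u(\theta').$$
Then $\mathbb E\,w^\top Aw=Q_A$.

Given $s$, the law of $v$ is even and strongly log-concave with precision at least $(A+B)/2$, and $F$ is odd in $v$. Also $\nabla_vF=Aw+y$, where $y=(\nabla u(\theta)+\nabla u(\theta'))/2$. We have
$$(Aw+y)^\top(A+B)^{-1}(Aw+y)\le w^\top Aw+y^\top B^{-1}y .$$
Brascamp–Lieb, applied conditionally on $s$, therefore gives $\mathbb EF^2\le2(Q_A+M)$.

Up to a constant, $\mathbb E[F\mid\theta]=\theta^\top A\dot m+\frac12\theta^\top A\dot\Sigma\Sigma^{-1}\theta+u(\theta)$. By antisymmetry,
$$\mathbb E[(h(\theta)-h(\theta'))F]=2\big(Q_A+\operatorname{Cov}(h,u)\big).$$
Expanding $\mathbb E(h(\theta)-h(\theta')-F)^2\ge0$ proves the second claim. The same argument with $u=0$, and with $(A+B,0)$ in place of $(A,B)$, proves the first. ∎

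By (4), all the $h_n$ induce the same $\dot m$ and $\dot\Sigma$, and $Q_{\Sigma^{-1}}=\|\xi\|_q^2$. The $n$-th cavity has precision $\Sigma^{-1}-\Lambda_n$, so
$$\operatorname{Var}_{\tilde p_n}h_n\ge\|\xi\|_q^2-Q_{\Lambda_n}.\tag{6}$$

### A.3 Proof of Proposition 2.1

The left side of (5) is at least $Q_{\Lambda_0}$, by (6). So if $a=0$ and all $\dot\ell_n=0$, then $\xi=0$, and (4) gives $\xi_n=0$. Hence the Jacobian of the fixed-point equations in $(g_n)$ is invertible at every solution.

Replace each $\ell_n$ by $t\ell_n$, with $t\in[0,1]$. We claim that the set of all solutions $(t,(g_n))$ is compact.

First, (3) bounds $m$, because convex functions have affine minorants. All cavity precisions are at least $\Lambda_0$, so the $\tilde p_n$ are uniformly subgaussian. Hence $\mathbb E_{\tilde p_n}|\nabla\ell_n|^2$ is bounded. By (2), $\nabla g_n(m)$ and $\Lambda_n\Sigma^{1/2}$ are bounded. Since $\Sigma\preceq\Lambda_0^{-1}$, the matrix $\Sigma^{-1/2}=\sum_{n\ge0}\Lambda_n\Sigma^{1/2}$ is bounded, and so is each $\Lambda_n\preceq\Sigma^{-1}$. Limits of solutions have proper cavities, which proves the claim.

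By the implicit function theorem, the number of solutions is therefore constant in $t$. At $t=0$ the only solution is $g_n=0$ for all $n$. Smooth dependence on the prior follows from the same theorem. ∎

### A.4 Proof of Theorem 3.4

Put $u=\ell_n'-\ell_n$, and follow the fixed point along the convex terms $\ell_n+tu$. Set
$$A=\sum_{j\ge1,\,j\ne n}\Lambda_j,\qquad E=\operatorname{Var}_{\tilde p_n}h_n-Q_A .$$
Using (6) for $j\ne n$ in (5) gives $E\le-\operatorname{Cov}(h_n,u)$. Lemma A.1, applied to $-u$ with $B=\beta I$, gives
$$E\ge-2\operatorname{Cov}(h_n,u)-G^2/\beta\ge2E-G^2/\beta .$$
Thus $E\le G^2/\beta$. The first part of the lemma gives $E\ge Q_{\beta I}$, so
$$|\dot m|^2+\tfrac12\operatorname{tr}(\dot\Sigma\Sigma^{-1}\dot\Sigma)\le G^2/\beta^2 .$$

In a basis where $\Sigma=\operatorname{diag}(\sigma_i^2)$, the derivative of $\Sigma^{1/2}$ has entries $\dot\Sigma_{ij}/(\sigma_i+\sigma_j)$. Since $(\sigma_i+\sigma_j)^{-2}\le(\sigma_i^{-2}+\sigma_j^{-2})/8$, its squared Frobenius norm is at most $\frac14\operatorname{tr}(\dot\Sigma\Sigma^{-1}\dot\Sigma)$. Integrating over $t$ proves the bound. For linear terms, $m'-m=-\nabla u/\beta$. ∎

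## B Proof of Theorem 3.1

### B.1 One likelihood term

We use standard facts about log-concave densities on $\mathbb R$ with mean 0 and variance 1 (see Lovász and Vempala, 2007). They satisfy $p(y)\le\min\{1,Ce^{-c|y|}\}$, and they form a compact family on which moments are continuous. Consequently the covariance matrix $\Gamma$ of $\big(y,(y^2-1)/\sqrt2\big)$ satisfies
$$cI\preceq\Gamma\preceq CI.\tag{7}$$

**Lemma B.1.** *Let $p(y)\propto e^{-\tau y^2/2-\varphi(y)}$ have mean 0 and variance 1, where $\tau>0$ and $\varphi$ is convex with at most exponential growth. Put $\lambda=1-\tau$. Then $\lambda\ge0$, and $\Gamma=I$ if $\lambda=0$. Otherwise*
$$\Gamma^{-1}-I\succeq-\lambda\Big(1-\frac c{\log(e/\lambda)}\Big)I,\qquad\|\Gamma^{\pm1}-I\|\le C\lambda\log(e/\lambda).$$

*Proof.* Let $y,y'$ be independent draws, $s=y+y'$, and
$$W=(y-y')(\varphi'(y)-\varphi'(y'))\ge0 .$$
Integration by parts in the direction $\partial_y-\partial_{y'}$, which fixes $s$, gives
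$$\mathbb E[\tau(y-y')^2+W\mid s]=2.\tag{8}$$
So $\mathbb EW=2\lambda$. If $\lambda=0$, then $\varphi$ is affine and $p$ is Gaussian. Otherwise let $\nu$ be the law of $s$ under the weight $W/(2\lambda)$.

For $f=\alpha y+\beta(y^2-1)/\sqrt2$ we have $f(y)-f(y')=(y-y')(\alpha+\beta s/\sqrt2)$. Multiplying (8) by $(\alpha+\beta s/\sqrt2)^2$ and taking expectations gives the exact identity
$$\tau\Gamma=I-\lambda J,\qquad J=\mathbb E_\nu\begin{pmatrix}1&s/\sqrt2\\ s/\sqrt2&s^2/2\end{pmatrix}.\tag{9}$$

*The trace of $J$.* By (8), $\nu$ has density at most $1/\lambda$ with respect to the law of $s$. If $\lambda\ge1/2$, this gives $\mathbb E_\nu s^2\le4$. If $\lambda<1/2$, then $s$ is subgaussian with variance proxy $2/\tau\le4$, and Jensen's inequality gives
$$\exp(\mathbb E_\nu s^2/16)\le\lambda^{-1}\mathbb Ee^{s^2/16}\le\sqrt2/\lambda .$$
In both cases $\operatorname{tr}J\le C\log(e/\lambda)$.

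*The determinant of $J$.* For $y>y'$, write $\varphi'(y)-\varphi'(y')=\int1\{y'<z<y\}\,\varphi''(dz)$. Up to exchanging $y$ and $y'$, the weighted law of the pair is a mixture over $z$ of laws with density proportional to
$$(y-y')\,p(y)p(y')\,1\{y'<z<y\}.$$
Let $\mu$ be the median of $p$. By reflection we may assume $z\ge\mu$.

Condition on $y$. The unnormalized density $(y-y')p(y')1\{y'<z\}$ of $y'$ is at most $(y-\mu)+C$. Since $p\le1$, its integral is at least
$$\int_{-\infty}^{\mu}(y-y')p(y')\,dy'\ge\frac{y-\mu}2+\frac18 .$$
So the conditional density of $y'$ is bounded by an absolute constant. The density of $\nu$ is then bounded as well, and $\det J=\frac12\operatorname{Var}_\nu s\ge c$.

*Conclusion.* We have $J\succeq\eta I$ with $\eta=c/\log(e/\lambda)$. By (9),
$$\Gamma^{-1}\succeq\frac{\tau}{1-\lambda\eta}I\succeq(\tau+\tau\lambda\eta)I .$$
This proves the first claim when $\tau$ exceeds a small absolute constant. For smaller $\tau$, the claim follows from $\Gamma^{-1}\succeq cI$ in (7).

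Finally, (9) gives $\Gamma-I=(\lambda/\tau)(I-J)$, which bounds $\|\Gamma-I\|$ when $\tau\ge1/2$. The case $\tau<1/2$, and the bound for $\Gamma^{-1}$, follow from (7). ∎

### B.2 Parts (a) and (b)

Terms with $x_n=0$ have zero factors and can be ignored. Choose coordinates in which $q=\mathcal N(0,I)$, and let $u_n$ be the unit vector along $x_n$.

Multiplying a Gaussian by a function of $y=u_n^\top\theta$ does not change its conditional law given $y$. Hence $g_n$ depends only on $y$, and $\Lambda_n=\lambda_nu_nu_n^\top$. Moreover, $\tilde p_n$ is the product of a density as in Lemma B.1, with $\lambda=\lambda_n$, and a standard Gaussian on $u_n^\perp$.

Let $P_n$ be the orthogonal projection of $\mathcal Q$ onto the quadratics in $y$, with orthonormal basis $y,(y^2-1)/\sqrt2$. In the Hermite basis of $\mathcal Q$, the product structure gives
$$\operatorname{Cov}_{\tilde p_n}(f,g)=\big\langle f,\,g+(\Gamma_n-I)P_ng\big\rangle_q\qquad(f,g\in\mathcal Q).\tag{10}$$
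When only the prior varies, (4) therefore becomes
$$H\xi=a,\qquad H=I+\sum_n(\Gamma_n^{-1}-I)P_n .\tag{11}$$

We have $\|P_n\xi\|^2=(u_n^\top\dot m)^2+\frac12(u_n^\top\dot\Sigma u_n)^2\le(u_n^\top\dot m)^2+\frac12|\dot\Sigma u_n|^2$. Since $\sum_n\lambda_nu_nu_n^\top\preceq I$, it follows that
$$\sum_n\lambda_nP_n\preceq I.\tag{12}$$

Fix a unit vector $\xi$. Let $e_1$ and $e_2$ be the sums of $\lambda_n\|P_n\xi\|^2$ over the terms with $\lambda_n\le1/(2N)$ and $\lambda_n>1/(2N)$, respectively. Then $e_1\le1/2$ and $e_1+e_2\le1$. With $\eta=c/\log(2eN)$, Lemma B.1 gives
$$\langle\xi,H\xi\rangle\ge1-e_1-(1-\eta)e_2\ge\eta(1-e_1)\ge\eta/2 .$$
For the other direction, $\lambda\log(e/\lambda)\le L(\lambda+1/N)$, so Lemma B.1 and (12) give $H\preceq CL\,I$. Thus, at every GLM fixed point,
$$(\kappa L)^{-1}I\preceq H\preceq\kappa L\,I.\tag{13}$$

Now let $a=\log(p_0'/p_0)$, and follow the fixed point $q_t$ along the priors $p_0e^{ta}$, which are all proper. Its speed is at most $\kappa L\|a\|_{q_t}$, so (F2) gives the upper bound in (a).

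By (F1) and (F2), $\|a\|\in[b/2,2b]$ on this curve and on a shortest curve from $q$ to $q'$. Therefore
$$2b\,\rho(q,q')\ge\mathbb E_{q'}a-\mathbb E_qa=\int_0^1\langle a,H_t^{-1}a\rangle_{q_t}\,dt\ge\frac{b^2}{4\kappa L},$$
which is the lower bound. Part (b) follows from (a) by absorption. ∎

### B.3 Part (c)

Let $\varphi(\theta)=(\theta-z)_+$, and let $p\propto e^{-\theta^2/2-\varphi(\theta)}$ have mean $\mu$ and variance $1-\lambda$. After standardization, $p$ is as in Lemma B.1 with this $\lambda$. By (8),
$$\lambda=\mathbb E[(\theta-\theta')1\{\theta'<z<\theta\}].$$
As $z\to\infty$, this gives $\lambda\asymp e^{-z^2/2}$. Under the weight in this expectation, $\theta-z$ and $\theta'$ have bounded second moments. Hence $\mathbb E_\nu s=z+O(1)$ and $\operatorname{Var}_\nu s=O(1)$.

For large $N$, choose $z$ by continuity so that $N\lambda=1-L^{-2}$. Then $z^2\asymp L$. Put $q=\mathcal N(\mu,1-\lambda)$, $g=\log(q/\mathcal N(0,1))$ and $p_0\propto qe^{-Ng}$. This prior is proper because $N\lambda<1$. With $N$ copies of $\varphi$, the factors $g_n=g$ form the fixed point. By (9) and (11),
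$$H=L^{-2}I+N\lambda J+O(L^2/N).$$

For $w=(1,-\sqrt2/\mathbb E_\nu s)$ we have $w^\top Jw=\operatorname{Var}_\nu s/(\mathbb E_\nu s)^2\le C/L$. So $w^\top Hw\le C/L$, and Cauchy–Schwarz gives $(H^{-1})_{11}\ge cL$.

Add the linear term $\ell(\theta)=-t\theta$. Its factor is exactly $t\theta$, so it acts as a change of prior. As $t\to0$, the ratio of the displacement to its influence tends to $|H^{-1}(1,0)^\top|\ge cL$. ∎

## C Proof of Lemma 3.2

**(a)** Move $r$ along a unit-speed curve with score $\zeta$, and let $\bar q\propto re^{U_j(r)}$. Differentiating the moment-matching condition and using (10) gives
$$\dot U_j=(\Gamma-I)P\zeta,$$
where $\Gamma$ and $P$ are taken at $\bar q$.

Where $\|U_j\|_r\le5\gamma$, the norms at $r$ and $\bar q$ agree within a factor 2, by (F1) and (F2). There we have $\lambda\le\sqrt2\|U_j\|_{\bar q}\le15\gamma$. Lemma B.1 and $\gamma\ge1/N$ give $\|\dot U_j\|_r\le CL\gamma$. By (F1), $\|U_j\|_r$ also changes at rate at most $CL\gamma$.

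The derivative of $\bar U_j$ therefore has norm at most $CL\gamma+\gamma^{-1}\cdot CL\gamma\cdot5\gamma\le CL\gamma$ almost everywhere in this region. Elsewhere $\bar U_j$ vanishes. Integrate along a shortest curve and use (F1).

**(b)** Follow the curve $q_t$ of Appendix B.2, which has length at most $2\kappa Lb$. Fix $j$, and suppose its influence has stayed at most $3\gamma$ up to time $t$.

By (F1) and (F2), the cavity is within $6\gamma$ of $q_t$, and $g_j(t)$ has norm at most $4\gamma$ at the cavity. Hence $g_j(t)$ equals $\bar U_j$ evaluated at the cavity. The cavities at times $0$ and $t$ are within $2\kappa Lb+12\gamma$ of each other.

Part (a) and (F1) now show that the influence has changed by at most $CL^2\gamma(b+\gamma)<\gamma$. By continuity it never reaches $3\gamma$, so all these statements hold at $t=1$. ∎

## D Proof of Theorem 3.5

Put $R(\mathcal D)=1/(G\|\Sigma\|_{\rm op}^{1/2})$. Connect neighbouring datasets by scaling one term down to zero and then scaling its replacement up.

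On each leg, $\dot\ell_n$ is a $G$-Lipschitz function of $\theta$ that depends only on $x_n^\top\theta$. Let $\pi$ be its $L^2(\tilde p_n)$-projection onto $\mathcal Q$, which lies in the range of $P_n$. Equation (4) gives $H\xi=-\pi$. By (7),
$$\|\pi\|_q^2\le C\operatorname{Var}_{\tilde p_n}\dot\ell_n\le CG^2\|\Sigma\|_{\rm op}.$$
By (13), the speed of the fixed point is at most $CL/R$. The quantity $|\partial_t\log R|$ is at most the speed, so $|\dot R|\le CL$. Hence there is an absolute constant $B$ such that
$$|R(\mathcal D)-R(\mathcal D')|\le BL,\qquad\rho(q_{\mathcal D},q_{\mathcal D'})\le\frac{2BL}{R(\mathcal D)}\ \text{ if }R(\mathcal D)\ge2BL .$$

The algorithm computes
$$\hat R=R(\mathcal D)+BL(Z-K/2),\qquad k=\Big\lfloor\frac{c\,\epsilon^2\hat R^2}{L^2\log(2/\delta)}\Big\rfloor .$$
It fails if $\hat R<CKL$ or $k<2d+4$. Otherwise it applies Steps 4 and 5 of Algorithm 1 to $q_{\mathcal D}$.

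The release of $\hat R$ is $(\epsilon/2,\delta/2)$-DP, and always $R(\mathcal D)-BLK\le\hat R\le R(\mathcal D)$. So for every value of $\hat R$ that is possible under $\mathcal D$ and does not lead to failure, Lemma 2.2 applies with $\Delta=2BL/\hat R$. Composition gives privacy.

Under the accuracy hypothesis, $\hat R\ge R(\mathcal D)/2$ and neither failure condition occurs. The calculation in Theorem 4.1, conditional on $\hat R$, gives the error bound. ∎

## E Proof of Theorem 4.2

Let $M=\lfloor1/\epsilon\rfloor$. For bits $b=(b_{ij})_{i<j}$, form a dataset with $M$ copies of the term $\frac\gamma4b_{ij}(\theta_i+\theta_j)^2$ for each pair $i<j$. Pad it with zero terms to size $N$.

EP is exact here, with $q_b=\mathcal N(0,\Lambda_b^{-1})$ and
$$\Lambda_b=I+\frac{M\gamma}2\sum_{i<j}b_{ij}(e_i+e_j)(e_i+e_j)^\top,\qquad I\preceq\Lambda_b\preceq2I .$$
All influences are at most $\gamma/\sqrt2$, so the dataset lies in $\mathfrak D_\gamma$. Writing $\mathrm{Ham}$ for Hamming distance, we have
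$$\|\Lambda_b-\Lambda_{b'}\|_F^2\ge\tfrac12(M\gamma)^2\,\mathrm{Ham}(b,b'),$$
and the right side is at most 1.

Devroye et al. (2018) prove that
$$\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\big\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\big\}.$$
Let $\hat b$ minimize $\mathrm{TV}(q_{\hat b},Q)$. Pinsker's inequality and the triangle inequality give
$$\mathrm{KL}(q_b\|Q)\ge\tfrac12\mathrm{TV}(q_b,q_{\hat b})^2\ge c(M\gamma)^2\,\mathrm{Ham}(b,\hat b).$$

Flipping one bit changes $M$ datapoints. By group privacy, the two output laws are $(1,e/10)$-indistinguishable. The two error probabilities for that bit therefore sum to at least $(1-e/10)/e>1/4$. For uniformly random $b$, this gives $\mathbb E\,\mathrm{Ham}(b,\hat b)\ge d(d-1)/16$. Since $M\ge1/(2\epsilon)$, the theorem follows. ∎

## F Proof of Proposition 6.1

Equation (3) gives $m\in\mathcal L$. By (2) and Bessel's inequality,
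$$\iota_n^2=|\Sigma^{1/2}\nabla g_n(m)|^2+\tfrac12\|\Sigma^{1/2}\Lambda_n\Sigma^{1/2}\|_F^2\le\mathbb E_{\tilde p_n}|\Sigma^{1/2}\nabla\ell_n|^2,$$
which is the third claim.

For the second, let $h=\Sigma^{1/2}w/4$ with $|w|=1$. Under $\tilde p_n$, the variable $t=x_n^\top\theta$ is log-concave with variance $v=x_n^\top\Sigma x_n$, so its density is at most $v^{-1/2}$. Its conditional means above and below its median $\mu$ are $x_n^\top m\pm\mathbb E|t-\mu|$, and $\mathbb E|t-\mu|\ge\sqrt v/4\ge|x_n^\top h|$. Convexity gives
$$\tfrac12\big(\ell_n(m+h)+\ell_n(m-h)\big)\le\mathbb E_{\tilde p_n}\ell_n .$$
The same inequality holds for $n=0$, because $h^\top\Lambda_0h\le\operatorname{tr}(\Lambda_0\Sigma)$.

Summing over $n$ and using (3), we get $\frac12(V(m+h)+V(m-h))\le\min V+d$. So both $m+h$ and $m-h$ lie in $\mathcal L$. Taking $w$ to be a top eigenvector of $\Sigma$ finishes the proof. ∎
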